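\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\del}{\partial}
\newcommand{\delbar}{\bar\partial}
\newcommand{\Err}{\operatorname{Err}_\ell}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} \emph{(#2)}}

\title{The limits of the holomorphic obstruction\\ for complex-valued neural networks}
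\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voigtlaender characterized the activation functions for which complex-valued neural networks are universal, and showed that the others, such as $\sin$ and $\exp$, fail even in $L^1$. We determine how far this negative result extends. Let the error be the integral of a loss $\ell(|f-\Phi|)$ over a cube, and let the activation function be continuous. If $\int^\infty dt/(\ell(t)\,t\log t)$ converges, the characterization is unchanged. If it diverges and $\ell$ satisfies a mild regularity condition, then every activation function other than a polynomial in $z$ and $\bar z$ is universal.

We then find the cost of this universality for the loss $\min\{1,t\}$. For a class of activation functions containing $\sin$, $\sinh$ and $\exp$, we determine the logarithm of the required width up to a constant factor. For these three functions and \emph{every} non-holomorphic $C^1$ target, a shallow network with unrestricted weights needs $\exp(\Theta(\delta^{-1}\log^2(1/\delta)))$ neurons to reach error $\delta$. In contrast, deep networks approximate any fixed polynomial in $z$ and $\bar z$ to this accuracy with $O(\log^2(1/\delta))$ neurons.
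\end{abstract}

\section{Introduction}

Holomorphic activation functions are an obvious first choice for networks with complex weights. Kim and Adal{\i} \cite{KA} proposed several of them, including $\sin$ and $\sinh$. Over the reals, such a choice would be harmless, because every continuous activation function that is not a polynomial gives universal networks \cite{LLPS}.

Over the complex numbers it is not. Write $\NN^d_{\sigma,L}$ for the set of functions $\CC^d\to\CC$ computed by networks with $L$ hidden layers of arbitrary width, complex affine maps between the layers, and activation function $\sigma:\CC\to\CC$. A \emph{shallow} network ($L=1$) with $N$ neurons thus has the form
\[
 \Phi(z)=c_0+\sum_{k=1}^N c_k\,\sigma(b_k+w_k^Tz),\qquad c_k,b_k\in\CC,\quad w_k\in\CC^d .
\]
For continuous $\sigma$, Voigtlaender \cite[Theorems 1.3 and 1.4]{V} decided when $\NN^d_{\sigma,L}$ has the \emph{universal approximation property}, that is, when it is dense in $C(\CC^d;\CC)$ for locally uniform convergence:
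\begin{itemize}
\item for $L=1$, exactly when $\sigma$ is not polyharmonic;
\item for $L\ge2$, exactly when $\sigma$ is not holomorphic, not antiholomorphic, and not a polynomial in $z$ and $\bar z$.
\end{itemize}
In the excluded cases, all networks satisfy one differential equation, and so do their limits. This obstruction persists in $L^1_{\mathrm{loc}}$; see \cite[Remark 1.5]{V}.

It cannot persist for every way of measuring the error. By a classical application of Runge's theorem, holomorphic polynomials can approximate $\bar z$ on a square outside a set of arbitrarily small area. Accuracy on most inputs is a natural goal in learning, and it already appears in \cite{HSW}. This raises two questions. For which loss functions does the characterization in \cite{V} remain true? And once it fails, how large must the networks be?

\subsection{The results in a nutshell}

Let $Q=\{z\in\CC:|\Re z|,|\Im z|\le\frac12\}$. A \emph{loss} is a continuous nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Put
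\[
 \Err(g)=\int_{Q^d}\ell(|g(z)|)\,dz,\qquad I(\ell)=\int_2^\infty\frac{dt}{\ell(t)\,t\log t}.
\]
We call $\NN^d_{\sigma,L}$ \emph{$\ell$-universal} if $\inf_{\Phi\in\NN^d_{\sigma,L}}\Err(f-\Phi)=0$ for every $f\in C(Q^d;\CC)$. A loss is \emph{regular} if $\ell(t^2)/\ell(t)$ has a limit in $[1,\infty]$ as $t\to\infty$.

\begin{theorem}\label{thm:loss}
Let $\sigma:\CC\to\CC$ be continuous, let $d,L\in\N$, and let $\ell$ be a loss.
\begin{enumerate}[label=\alph*)]
\item If $\ell$ is regular and $I(\ell)=\infty$, then $\NN^d_{\sigma,L}$ is $\ell$-universal if and only if $\sigma$ is not a polynomial in $z$ and $\bar z$.
\item If $I(\ell)<\infty$, then $\NN^d_{\sigma,L}$ is $\ell$-universal if and only if it has the universal approximation property.
\end{enumerate}
\end{theorem}

\begin{rem*}
The criteria of \cite{V} therefore hold for $\ell(t)=t^p$ with any $p>0$, for $\log(1+t)$, and for $(\log\log(e+t))^p$ with $p>1$. For $\log\log(e+t)$, and for every bounded loss, they are replaced by the criterion known from the real case.
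\end{rem*}

For the quantitative results we use the loss $\min\{1,t\}$, which describes convergence in measure. Set
\[
 \|g\|_0=\int_{Q^d}\min\{1,|g(z)|\}\,dz,\qquad \kappa(\delta)=\frac{\log^2(1/\delta)}{\delta}.
\]
Let $N_\sigma(f,\delta)$ be the least number of neurons of a shallow network $\Phi$ with $\|f-\Phi\|_0\le\delta$. Nothing is assumed about the size of the weights or their dependence on $f$.

Let $\mathcal E$ be the class of finite sums
\begin{equation}\label{eq:E}
 \sigma(z)=\sum_k p_k(z,\bar z)\,e^{\alpha_kz+\beta_k\bar z},\qquad p_k\in\CC[X,Y],\quad \alpha_k,\beta_k\in\CC,\quad\alpha_k\beta_k=0,
\end{equation}
that are not polynomials in $z$ and $\bar z$. All of them are polyharmonic. Examples are $\sin$, $\sinh$, $\exp$, $\Re e^z$ and $\bar ze^z$. Below, $\del_j$ and $\delbar_j$ are the Wirtinger derivatives in the variable $z_j$.

\begin{theorem}\label{thm:shallow}
Let $d\in\N$.
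\begin{enumerate}[label=\alph*)]
\item Let $\sigma\in C^\infty(\CC;\CC)$ not be a polynomial in $z$ and $\bar z$, and let $f:Q^d\to\CC$ be Lipschitz. There is $C>0$ such that, for $0<\delta\le\frac12$,
\[
 N_\sigma(f,\delta)\le\exp\bigl(C\kappa(\delta)\bigr).
\]
This bound is achieved by a network with $\sup_{Q^d}|\Phi|\le\exp\exp(C\kappa(\delta))$.
\item Let $\sigma\in\mathcal E$ satisfy $\del^a\delbar^b\sigma\equiv0$, where $a,b\in\N_0$. Let $f\in C^{a+b}(\CC^d;\CC)$, and suppose that $\del_j^a\delbar_j^bf\not\equiv0$ on $Q^d$ for some $j$. There is $c>0$ such that, for all sufficiently small $\delta>0$,
\[
 N_\sigma(f,\delta)\ge\exp\bigl(c\,\kappa(\delta)\bigr).
\]
\end{enumerate}
\end{theorem}

Take $(a,b)=(0,1)$. If $\sigma\in\{\sin,\sinh,\exp\}$ and $f$ is any $C^1$ function that is not holomorphic in the interior of $Q^d$, then the best error with $N$ neurons has the exact order
\[
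 \frac{(\log\log N)^2}{\log N}.
\]
The dimension and the smoothness of $f$ affect only the constants.

\begin{rem*}
Part b) needs some restriction on $\sigma$. If $\sigma$ is an entire function whose translates are dense among all entire functions, as in Birkhoff's classical example, then one neuron suffices for $d=1$, by Proposition~\ref{prop:poly} below. Poles also change the answer. Since $\tanh(M(z-x))\to\sgn(\Re z-x)$ almost everywhere as $M\to\infty$ for real $x$, shallow $\tanh$ networks approximate $\Re z$ with $O(1/\delta)$ neurons. Thus $\sin$ and $\tanh$, which \cite[Proposition 1.1]{V} excludes for the same reason, differ exponentially here.
\end{rem*}

The lower bound rests on a statement that does not involve an architecture. It applies, for instance, to networks of any size and depth with any entire activation function.

\begin{theorem}\label{thm:size}
Let $D=\del_j^a\delbar_j^b$ with $a+b\ge1$, and let $f\in C^{a+b}(\CC^d;\CC)$ satisfy $Df\not\equiv0$ on $Q^d$. There is $c>0$ such that, for all sufficiently small $\delta>0$, every $\Phi\in C^\infty(\CC^d;\CC)$ with $D\Phi\equiv0$ and $\|f-\Phi\|_0\le\delta$ satisfies
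\[
 \sup_{Q^d}|\Phi|\ge\exp\exp\bigl(c\,\kappa(\delta)\bigr).
\]
\end{theorem}

By Theorem~\ref{thm:shallow}\,a), applied to $e^z$ or $e^{\bar z}$, only the constant $c$ can be improved. So depth cannot prevent enormous outputs on the exceptional set. It does, however, reduce the number of neurons drastically.

\begin{theorem}\label{thm:deep}
Let $\sigma\in\mathcal E$, and let $f:\CC^d\to\CC$ be a polynomial in $z$ and $\bar z$. There is $C>0$ such that for every $0<\delta\le\frac12$ some network $\Phi$ with activation function $\sigma$, at most $C\log^2(1/\delta)$ hidden layers, and at most $C$ neurons per layer satisfies $\|f-\Phi\|_0\le\delta$.
\end{theorem}

For $\sigma=\sin$ and the single target $f(z)=\bar z$, it follows that a deep network with $n$ neurons reaches an accuracy for which a shallow network needs $\exp\exp(c\sqrt n)$ neurons, once $n$ is large. We do not bound the weights of the deep network, and we prove no lower bound on the number of neurons at a fixed depth $L\ge2$.

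\subsection{Related work}

\paragraph{Complex-valued networks}
After \cite{V}, Geuchen and Voigtlaender \cite{GV} obtained rates for activation functions that are smooth and not polyharmonic on some open set. The best Sobolev rate that any activation function can give to shallow networks in dimension $d\ge2$ was found in \cite{GSSV}. Deep narrow networks are classified in \cite{GJM}, and uniform closures of holomorphic networks are described in \cite{PW}. These works use the uniform norm or $L^p$ norms with $p\ge1$, in which holomorphic networks cannot converge to a non-holomorphic target. We know of no earlier threshold for the loss, and of no earlier rate for such networks and targets.

\paragraph{Log log theorems}
The double logarithm goes back to the theorem of Carleman, Levinson and Sj\"oberg on holomorphic functions with a given majorant, whose sharpness was shown by Beurling \cite{Be}. Domar \cite{Do} proved that theorem by following a chain of points with increasing values. Logunov and Papazov \cite{LP} carried his method over to elliptic equations, using propagation of smallness from measurable sets (see also \cite{Ve}). An area integral of $(\log\log|F|)^{1+\varepsilon}$ is treated by Buhovsky, Gl\"ucksam, Logunov and Sodin in \cite[Theorem 3 and Lemma 4]{BGLS}. Our proof of Theorem~\ref{thm:loss}\,b) is an adaptation of these arguments.

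\paragraph{Frequently oscillating functions}
The paper \cite{BGLS} also studies nonnegative subharmonic functions that both vanish and exceed $1$ on many unit squares. Their minimal growth involves a squared logarithm, and near-extremal examples are built from hierarchical corridors. Gl\"ucksam \cite{Gl} found the sharp order, including its dependence on the number of exceptional squares. The squared logarithm in $\kappa$ has the same geometric origin. Our setting differs in two respects. The corridors are much thinner than the scale on which large values are forced, so that their area, and not a count of squares, has to be tracked. Also, $\log|\Phi|$ need not be subharmonic.

\paragraph{Exponential sums and depth}
We pass from large values to many neurons through the Tur\'an--Nazarov inequality \cite{Na}. We need a variant that is independent of the exponents; for real exponents, inequalities of that kind are due to Borwein and Erd\'elyi \cite{BE}. Iteration is a standard source of depth separations \cite{Te}. For smooth targets and ReLU networks, it separates polylogarithmic from polynomial size in $1/\delta$; see \cite{Ya}. Our construction iterates an exponential map. It uses a quantitative form of the argument showing that the Julia sets of certain such maps have area zero \cite{Mc,EL}.

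\subsection{Structure of this article}
Section~\ref{sec:tools} collects the tools, and Section~\ref{sec:ideas} explains the arguments informally. The theorems are proved in Section~\ref{sec:proofs}. The appendix contains the proofs of two lemmas from Section~\ref{sec:tools}.

\subsection{Notation}
We write $B_r(z)$ for an open disc and $\lambda$ for Lebesgue measure. Smoothness refers to real variables. A smooth function $u$ on an open subset of $\CC$ is \emph{polyharmonic of order $m$} if $\Delta^mu\equiv0$, where $\Delta=4\del\delbar$. The family $\mathcal D_J$ consists of the $4^J$ closed dyadic subsquares of $Q$ of side $2^{-J}$, and $a_S$ is the center of a square $S$. Constants $c,C>0$ may change from line to line. They may depend on $\sigma,f,d,\ell$ and $D$, but never on $\delta$ or on the approximating function.

\section{Polyharmonic functions and exponential sums}\label{sec:tools}

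Besides the characterization quoted in the introduction, we use two facts from \cite{V}.
\begin{enumerate}[label=(V\arabic*)]
\item If $\sigma$ is continuous and $\NN^d_{\sigma,L}$ lacks the universal approximation property, there is $m$ such that $\Phi(\cdot,w)$ is polyharmonic of order $m$ for all $\Phi\in\NN^d_{\sigma,L}$ and $w\in\CC^{d-1}$. This follows from the characterization and the proofs of \cite[Theorems 4.7 and 4.12]{V}.
\item A locally integrable distributional solution of $\Delta^mu=0$ on an open set agrees almost everywhere with a smooth solution \cite[Lemma A.3]{V}.
\end{enumerate}

The first lemma counts the neurons in the differentiation argument of \cite{LLPS} and \cite[Lemma 4.2]{V}.

\begin{lemma}\label{lem:net}
Let $\sigma\in C^\infty(\CC;\CC)$ not be a polynomial in $z$ and $\bar z$. Then one of the following holds, simultaneously for all $d,n\in\N$:
\begin{enumerate}[label=\roman*)]
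\item every holomorphic polynomial of degree at most $n$ on $\CC^d$ is a locally uniform limit of shallow networks with $(n+1)^{3d}$ neurons;
\item the same is true for the conjugate of every such polynomial.
\end{enumerate}
For $\sigma=\exp$, alternative i) holds.
\end{lemma}

\begin{proof}
If $\del^a\sigma\equiv0$ and $\delbar^b\sigma\equiv0$, then all derivatives of order $a+b$ vanish, which is excluded. Suppose first that $\del^k\sigma\not\equiv0$ for all $k$. For a multi-index $\beta$ with $|\beta|\le n$, choose $\theta$ with $\del^{|\beta|}\sigma(\theta)\ne0$. Then
\[
 \del_w^\beta\big|_{w=0}\,\sigma(\theta+w^Tz)=\del^{|\beta|}\sigma(\theta)\,z^\beta .
\]
The left side is a limit, locally uniformly in $z$, of linear combinations of difference quotients that use only the $(n+1)^{2d}$ points $w\in h\{0,\dots,n\}^{2d}\subset\CC^d$, with $h\to0$. There are at most $(n+1)^d$ monomials, so i) holds. If $\delbar^k\sigma\not\equiv0$ for all $k$, use $\delbar_w^\beta$ to obtain ii).
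\end{proof}

The next lemma says that a polyharmonic function must grow near a point where it is much larger than on a substantial set nearby. Throughout the paper,
\[
 t_k=\exp\bigl((3/2)^k\bigr).
\]

\begin{lemma}\label{lem:growth}
For each $m\in\N$ there is $\Lambda\ge2$ with the following property. Let $u$ be polyharmonic of order $m$ on $\CC$, let $k\ge13$ and $r>0$, and suppose that $|u(z)|\ge t_k$ and
\[
 \lambda\bigl(\{\zeta\in B_r(z):|u(\zeta)|\notin(t_{k-2},t_{k+1}]\}\bigr)\ge r^2/4 .
\]
Then there is $z'$ with $|z'-z|\le\Lambda r$ and $|u(z')|\ge t_{k+1}$.
\end{lemma}

An \emph{exponential polynomial of order at most $n$} is a function $p(t)=\sum_kq_k(t)e^{\mu_kt}$ on $\R$, with $\mu_k\in\CC$ and complex polynomials $q_k$ satisfying $\sum_k(1+\deg q_k)\le n$. Information on \emph{both} sides of a point bounds its value there, whatever the exponents are.

\begin{lemma}\label{lem:turan}
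There is an absolute constant $C$ with the following property. If $p$ is an exponential polynomial of order at most $n$, and $\{|p|\le1\}$ meets each of $[-1,0]$ and $[0,1]$ in a set of measure at least $\frac14$, then $|p(0)|\le\exp(Cn^3)$.
\end{lemma}

Lemmas~\ref{lem:growth} and~\ref{lem:turan} are proved in Appendix~\ref{sec:appendix}.

\section{The main proof ideas}\label{sec:ideas}

\paragraph{The threshold:}
The function $\bar z$ is close to a sum of simple poles inside $Q$. Runge's method moves a pole out of $Q$ along a chain of discs, and changes the function very little outside these discs. Each move raises the size of the function to a fixed power. If the $k$-th disc has radius $r_k$, the total loss is therefore about $\sum r_k^2\,\ell(e^{e^k})$, while leaving $Q$ requires $\sum r_k\gtrsim1$. The loss can be made small exactly when $\sum1/\ell(e^{e^k})$ diverges. Conversely, Lemma~\ref{lem:growth} produces such a chain from any large value of an approximant.

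\paragraph{Shallow networks:}
For accuracy $\delta$ we use one pole in each square of $\mathcal D_J$, with $J\approx\log(1/\delta)$. All poles leave along the dyadic tree, so that they share their discs. With $n$ discs per edge, each level of the tree occupies an area of about $1/n$. We thus need $n\approx J/\delta$, and each pole makes $Jn\approx\kappa(\delta)$ moves.

For the lower bound, a non-holomorphic target forces large values near most points. We follow a chain from a randomly chosen point and measure its progress on a logarithmic scale. Discs that are small compared with their distance from the starting point give little progress. The other discs are rarely available, since the total area is $O(\delta)$. Balancing the two effects shows that $\kappa(\delta)$ moves are needed, up to a constant.

\paragraph{Deep networks:}
The map $F(w)=e^w-c$, for suitable $c$, has a repelling fixed point $q$ and an attracting fixed point $p$. Start at $q+e^{Mz}$. If $\Re z<0$, the orbit stays near $q$ for a long time. If $\Re z>0$, a fixed proportion of the remaining orbits is captured by $p$ at every step. This computes $\sgn\Re z$ on most inputs, and bisection then gives $\Re z$.

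\section{Proofs}\label{sec:proofs}

\subsection{Sufficiency for slowly growing losses}

We first make Runge's method quantitative.

\begin{lemma}\label{lem:push}
Let $M\ge2$ and $M_k=M^{8^k}$. Let $z_0,\dots,z_K\in\CC$ and $r_0,\dots,r_K\in(0,1]$ satisfy
\[
 r_0\ge1/M,\qquad |z_K|\ge3,\qquad |z_{k+1}-z_k|\le r_k\quad\text{and}\quad r_{k+1}\ge r_k/2\quad(k<K).
\]
Put $U_k=B_{5r_k}(z_k)$ and $U=\bigcup_{k<K}U_k$. There is a holomorphic polynomial $h$ such that
\begin{enumerate}[label=\roman*)]
\item $|h(z)-(z-z_0)^{-1}|\le2/M$ on $Q\setminus U$;
\item for each $z\in Q\cap U$ there is $k<K$ with $z\in U_k$ and $|h(z)|\le M_{k+2}$;
\item $\deg h\le3\log_2M_K$, and $|h|\le M_K+1$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct polynomials $R_k$ in $(z-z_k)^{-1}$ with $|R_k|\le M_k$ on $\{|z-z_k|\ge r_k\}$, starting from $R_0=(z-z_0)^{-1}$. Let $n_k=\lceil2\log_2M_k\rceil$.

The function $R_k$ is holomorphic and bounded by $M_k$ on $\{|z-z_{k+1}|\ge2r_k\}$. It has there an expansion $\sum_{i\ge0}c_i(z-z_{k+1})^{-i}$ with $|c_i|\le M_k(2r_k)^i$. Let $R_{k+1}$ be the sum of the terms with $i\le n_k$. For $|z-z_{k+1}|\ge r_{k+1}$,
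\[
 |R_{k+1}(z)|\le M_k\sum_{i\le n_k}4^i\le\tfrac{16}3M_k^5\le M_{k+1}.
\]
For $z\notin U_k$ we have $|z-z_{k+1}|\ge4r_k$, so $|R_{k+1}(z)-R_k(z)|\le M_k2^{-n_k}\le1/M_k$.

The last function $R_K$ is holomorphic and bounded by $M_K$ on $B_2(0)$. Its Taylor polynomial $h$ of degree $n_K$ satisfies $|h-R_K|\le1/M_K$ on $Q$, which gives iii). If $z\in Q$ lies in none of $U_k,\dots,U_{K-1}$, then
\[
 |h(z)-R_k(z)|\le\sum_{i\ge k}1/M_i\le2/M\le1 .
\]
For $k=0$ this is i). For ii), let $k<K$ be maximal with $z\in U_k$. Then $|z-z_{k+1}|\ge r_{k+1}$, and hence $|h(z)|\le M_{k+1}+1\le M_{k+2}$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
For every $J\in\N$ there are numbers $c_S\in\CC$, $S\in\mathcal D_J$, such that, with an absolute constant $C$,
\[
 \sum_S|c_S|\le C\qquad\text{and}\qquad\int_Q\Bigl|\bar z-\sum_S\frac{c_S}{z-a_S}\Bigr|\,dz\le CJ2^{-J}.
\]
\end{lemma}

\begin{proof}
Choose a smooth cutoff $0\le\chi\le1$, supported in the interior of $Q$, that equals $1$ at the points of $Q$ at distance at least $2^{-J}$ from the boundary and satisfies $|\nabla\chi|\le C2^J$. For $\varphi=\chi\bar z$ we have $\|\varphi-\bar z\|_{L^1(Q)}\le C2^{-J}$ and $\|\delbar\varphi\|_{L^1}\le C$. The Cauchy--Pompeiu formula gives $\varphi(z)=\frac1\pi\int_Q\delbar\varphi(\zeta)(z-\zeta)^{-1}d\zeta$. Put $c_S=\frac1\pi\int_S\delbar\varphi$. The claim follows by Fubini's theorem, because for $\zeta\in S\setminus\{a_S\}$
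\[
 \int_Q\Bigl|\frac1{z-\zeta}-\frac1{z-a_S}\Bigr|\,dz\le C|\zeta-a_S|\Bigl(1+\log\frac1{|\zeta-a_S|}\Bigr)\le CJ2^{-J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}\,a)]
If $\sigma$ is a polynomial in $z$ and $\bar z$, then $\NN^d_{\sigma,L}$ lies in a finite-dimensional space of polynomials. Such a space is closed under convergence in measure, so $\NN^d_{\sigma,L}$ is not $\ell$-universal. We turn to the converse.

\step{1}{Properties of the loss.}
Put $\ell_k=\ell(2^{8^k})$. Since $I(\ell)\le\log8\cdot\sum_{k\ge0}1/\ell_k$, this series diverges. The limit of $\ell(t^2)/\ell(t)$ must therefore be $1$, for otherwise $\ell_k$ would grow geometrically. Consequently,
\begin{equation}\label{eq:slow}
 \ell_{k+1}\le2\ell_k\ \ (k\text{ large}),\qquad\ell(t^2)\le C\ell(t)\ \ (t\ge2),\qquad\ell(t)\le C(1+t)\ \ (t\ge0).
\end{equation}

Call a sequence $(g_n)$ \emph{null} if $\Err(g_n)\to0$. Null sequences tend to zero in measure. Let $(g_n)$ and $(g_n')$ be null, and let $G_n$ be $g_n+g_n'$, $g_ng_n'$ or $bg_n$, with a fixed bounded measurable $b$. Then $G_n\to0$ in measure, and $|G_n|\le\max\{C,|g_n|,|g_n'|\}^2$ for some $C\ge2$. By \eqref{eq:slow}, there is $C'$ with
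\[
 \ell(|G_n|)\le\min\{C',\ell(|G_n|)\}+C'\ell(|g_n|)+C'\ell(|g_n'|).
\]
Bounded convergence shows that $(G_n)$ is null. In the same way, the last bound in \eqref{eq:slow} shows that sequences tending to zero in $L^1$ are null.

Let $\mathcal A$ be the set of measurable $g$ on $Q^d$ for which $(g-h_n)$ is null for some holomorphic polynomials $h_n$. By the above, $\mathcal A$ is a vector space that is closed under $L^1$ limits, and its bounded elements form an algebra.

\step{2}{$(z_j-a)^{-1}\in\mathcal A$ for every $a\in Q$.}
It suffices to consider $d=1$. Fix $s\in(0,1)$. Since $\ell_k=O(2^k)$, we can choose $k_0$ such that $\ell_{k+1}\le2\ell_k$ for $k\ge k_0$ and $M:=2^{8^{k_0}}\ge\ell_{k_0}/(s\ell_0)$. Set
\[
 r_k=s\,\ell_0/\ell_{k_0+k}\le s,\qquad z_0=a,\qquad z_{k+1}=z_k+r_k .
\]
As $\sum r_k=\infty$, there is $K$ with $4\le\sum_{k<K}r_k\le5$. Lemma~\ref{lem:push} applies, with $\ell(M_k)=\ell_{k_0+k}$, and it gives $h$ and $U$ with $\lambda(U)\le125\pi s$.

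Outside $U$ the error is at most $2/M\le2s$. On $U$ it is at most $\max\{2,|h|,|z-a|^{-1}\}^2$. Using ii) and \eqref{eq:slow}, we obtain
\[
 \Err\Bigl(h-\frac1{z-a}\Bigr)\le\ell(2s)+C\sum_{k<K}r_k^2\,\ell_{k_0+k+2}+C\int_{Q\cap U}\Bigl(1+\frac1{|z-a|}\Bigr)dz .
\]
The sum is at most $4s\ell_0\sum_{k<K}r_k\le20s\ell_0$. All three terms tend to zero with $s$.

\step{3}{Completing the proof.}
By Step~2 and Lemma~\ref{lem:cauchy}, each $\bar z_j$ belongs to $\mathcal A$. Hence $\mathcal A$ contains all polynomials in $z$ and $\bar z$, and so all continuous functions. By conjugation, antiholomorphic polynomials also approximate every continuous function with arbitrarily small loss.

Suppose that $\sigma$ is not a polynomial. If it is not polyharmonic, the networks have the universal approximation property by \cite{V}. Otherwise $\sigma$ is smooth, and Lemma~\ref{lem:net} applies. In particular, shallow networks in one variable approximate $z$ or $\bar z$. Composing with $L-1$ such networks, we see that the locally uniform closure of $\NN^d_{\sigma,L}$ contains all holomorphic or all antiholomorphic polynomials. Since sums of null sequences are null, $\NN^d_{\sigma,L}$ is $\ell$-universal.
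\end{proof}

\subsection{Necessity for rapidly growing losses}

\begin{proof}[Proof of Theorem~\ref{thm:loss}\,b)]
Uniform approximation clearly gives $\ell$-universality. Suppose that the universal approximation property fails, but that $|\Re z_1|$ can be approximated with arbitrarily small loss. Put $g(z)=|\Re z|$. By (V1) and Fubini's theorem, there are polyharmonic functions $u_n$ on $\CC$, all of one order $m$, with
\[
 \varepsilon_n:=\int_Q\ell(|g-u_n|)\,dz\to0 .
\]
Take $\Lambda$ from Lemma~\ref{lem:growth}, and fix $k_0\ge13$ with $\Lambda2^{1-k_0}\le\frac18$. We claim that $|u_n|<t_{k_0}$ on $B_{1/4}(0)$ for large $n$.

For $k\ge k_0$, let $v_k$ be the area of $\{z\in Q:t_{k-2}<|u_n(z)|\le t_{k+1}\}$. On this set $|g-u_n|\ge t_{k-3}$, and each point belongs to at most three of the sets. Thus $\sum_kv_k\,\ell(t_{k-3})\le3\varepsilon_n$. Moreover $\sum_k1/\ell(t_k)<\infty$, because $I(\ell)<\infty$ and $\int_{t_{k-1}}^{t_k}dt/(t\log t)=\log\frac32$. The Cauchy--Schwarz inequality gives $\sum_{k\ge k_0}\sqrt{v_k}\le C\sqrt{\varepsilon_n}$. For large $n$, the radii $r_k=\sqrt{v_k}+2^{-k}$ therefore satisfy $\Lambda\sum_{k\ge k_0}r_k\le\frac14$.

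Suppose that $|u_n(z_{k_0})|\ge t_{k_0}$ for some $z_{k_0}\in B_{1/4}(0)$. Since $\pi r_k^2-v_k\ge r_k^2/4$, Lemma~\ref{lem:growth} inductively yields points with $|z_{k+1}-z_k|\le\Lambda r_k$ and $|u_n(z_k)|\ge t_k$. The induction never stops, because all discs $B_{r_k}(z_k)$ lie in $B_{1/2}(0)\subset Q$. This contradicts the boundedness of $u_n$ on $Q$ and proves the claim.

As $u_n\to g$ in measure, we now have $u_n\to g$ in $L^1(B_{1/4}(0))$. By (V2), the continuous function $g$ is smooth near $0$, which is false.
\end{proof}

\subsection{The upper bound for shallow networks}

\begin{proposition}\label{prop:poly}
Let $f:Q^d\to\CC$ be Lipschitz. There is $C>0$ such that for every $0<\delta\le\frac12$ some holomorphic polynomial $H$ satisfies
\[
 \|f-H\|_0\le\delta,\qquad\deg H\le\exp(C\kappa(\delta)),\qquad\sup_{Q^d}|H|\le\exp\exp(C\kappa(\delta)).
\]
\end{proposition}

\begin{proof}
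Dividing $\delta$ by a constant changes $\kappa(\delta)$ by a bounded factor, so it is enough to reach the error $C\delta$. Put $J=\lceil5\log_2(1/\delta)\rceil$ and $n=\lceil J/\delta\rceil$. Then $Jn\le C\kappa(\delta)$.

\step{1}{Approximating $\bar z$.}
For $1\le i\le J$ and $S\in\mathcal D_i$, join $a_S$ to the center of the parent of $S$. This segment has length less than $2^{-i}$. Traverse it in $n$ equal steps, and assign the radius $2^{-i}/n$ to the starting point of each step. From $a_Q=0$, continue to the point $3$ in $3n$ equal steps, with radius $1/n$ at all of these points.

For each $S\in\mathcal D_J$ we obtain a chain from $a_S$ to $3$ with $K=(J+3)n$ steps and nondecreasing radii. Lemma~\ref{lem:push}, with $M=n2^J$, gives a polynomial $h_S$. Let $U$ be the union of the discs of all these chains. Chains use the same discs on their common segments, so
\[
 \lambda(U)\le\sum_{i=1}^J4^in\cdot\frac{25\pi\,4^{-i}}{n^2}+3n\cdot\frac{25\pi}{n^2}=\frac{25\pi(J+3)}n\le C\delta .
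\]
Let $h=\sum_Sc_Sh_S$, with the coefficients of Lemma~\ref{lem:cauchy}. Then $\int_{Q\setminus U}|h-\bar z|\le CJ2^{-J}\le C\delta^4$. Markov's inequality and Lemma~\ref{lem:push}\,iii) give
\begin{equation}\label{eq:h}
\begin{gathered}
 \lambda\bigl(\{z\in Q:|h(z)-\bar z|>\delta^3\}\bigr)\le C\delta,\\
 \deg h\le\exp(C\kappa(\delta)),\qquad\sup_Q|h|\le\exp\exp(C\kappa(\delta)).
\end{gathered}
\end{equation}

\step{2}{Approximating $f$.}
Identify $Q^d$ with $T^{2d}$, where $T=[-\frac12,\frac12]$. Let $P$ be the tensor-product Bernstein polynomial of $f$ of degree $q=\lceil\delta^{-2}\rceil$ in each variable. Since $f$ is Lipschitz, $|P-f|\le Cq^{-1/2}\le C\delta$ on $T^{2d}$. At a point $\xi\in\CC$, the absolute values of the Bernstein basis polynomials sum to $(|\frac12+\xi|+|\frac12-\xi|)^q$. Hence
\begin{equation}\label{eq:bern}
 |P(\xi)|\le\sup|f|\cdot\prod_{i=1}^{2d}\bigl(1+2\dist(\xi_i,T)\bigr)^q\qquad(\xi\in\CC^{2d}).
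\end{equation}
In particular, $|P|\le C$ when each $\xi_i$ is within $1/q$ of $T$. By Cauchy's estimate, $|P(\xi')-P(\xi)|\le Cq\|\xi'-\xi\|_\infty$ whenever $\xi\in T^{2d}$ and $\|\xi'-\xi\|_\infty\le1/(2q)$.

Define $H$ by substituting $\frac12(z_j+h(z_j))$ for $\Re z_j$ and $\frac1{2i}(z_j-h(z_j))$ for $\Im z_j$ in $P$. If $|h(z_j)-\bar z_j|\le\delta^3$ for all $j$, then $|H(z)-f(z)|\le C\delta+Cq\delta^3\le C\delta$. By \eqref{eq:h}, it follows that $\|f-H\|_0\le C\delta$. The bounds on the degree and the size of $H$ follow from \eqref{eq:h} and \eqref{eq:bern}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}\,a)]
Apply Proposition~\ref{prop:poly} with accuracy $\delta/2$ to $f$ or to $\bar f$, according to the alternative in Lemma~\ref{lem:net}. That lemma approximates $H$, respectively $\bar H$, within $\delta/2$ uniformly on $Q^d$, using at most $\exp(C\kappa(\delta))$ neurons.
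\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $\nu=a+b$ and $D_0=\del^a\delbar^b$. We assume throughout that $\delta$ is sufficiently small.

\step{1}{Reduction to one variable.}
By continuity, there is a product of small closed squares in $Q^d$ on which $\Re(\omega Df)$ is bounded below by a positive constant, for some $\omega$ with $|\omega|=1$. By Fubini's theorem, we can fix the variables other than $z_j$ in their squares so that the integral of $\min\{1,|f-\Phi|\}$ over the remaining square is at most $C\delta$. Rescale that square to $Q$ and multiply by $\omega$. This turns $f$ and $\Phi$ into functions $g$ and $u$ on $\CC$. After renaming $C\delta$ as $\delta$, they satisfy
\[
 D_0u\equiv0,\qquad|g|\le C\ \text{ and }\ \Re D_0g\ge c\ \text{ on }Q,\qquad\int_Q\min\{1,|g-u|\}\,dz\le\delta .
\]
The function $u$ is polyharmonic of order $\max\{a,b\}$. Let $\Lambda$ be the corresponding constant from Lemma~\ref{lem:growth}. Fix $k_0\ge13$, independently of $\Phi$ and $\delta$, with $t_{k_0-2}\ge1+\sup_Q|g|$. The open set
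\[
 E=\{z\in\operatorname{int}Q:|u(z)|>t_{k_0-2}\}
\]
has area at most $\delta$. Let $K\ge k_0$ be the least integer with $|u|<t_K$ on $\{|z|\le\frac14\}$. We will show that $K\ge c\,\kappa(\delta)$. By minimality of $K$, this gives
\begin{equation}\label{eq:large}
 \max_{|z|\le1/4}|u(z)|\ge t_{K-1}\ge\exp\exp(c\,\kappa(\delta)),
\end{equation}
and hence the theorem.

\step{2}{Large values occur near most points.}
Let $\rho=\delta^{1/(2\nu)}$, and let $X$ be the set of $x\in B_{1/8}(0)$ such that $|u|\le t_{k_0}$ on $B_\rho(x)$. Fix $\psi\in C_c^\infty(B_1(0))$ with $\psi\ge0$ and $\int\psi=1$, and put $\psi_x(z)=\rho^{-2}\psi((z-x)/\rho)$. For $x\in X$, the difference $g-u$ is bounded by a constant on $B_\rho(x)$. Integration by parts thus gives
\[
 c\le\Bigl|\int D_0(g-u)\,\psi_x\Bigr|=\Bigl|\int(g-u)\,D_0\psi_x\Bigr|\le C\rho^{-2-\nu}\int_{B_\rho(x)}\min\{1,|g-u|\}.
\]
Integrating over $x\in X$, we find $\lambda(X)\le C\rho^{-\nu}\delta=C\sqrt\delta$.

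\step{3}{A family of discs of small total area.}
Let $\mathcal S$ consist of the maximal dyadic squares $S\subset Q$ with $\lambda(S\cap E)>\frac12\lambda(S)$, and write $s_S$ for the side length of $S$. These squares have disjoint interiors, and they cover $E$ because $E$ is open. Also $Q\notin\mathcal S$. Let $B_S$ be the closed disc with center $a_S$ and radius $r_S=(3\Lambda+1)s_S$. Since $\sum s_S^2\le2\lambda(E)$,
\begin{equation}\label{eq:area}
 \sum_{S\in\mathcal S}r_S^2\le C\delta .
\end{equation}

Suppose that $z\in S\in\mathcal S$ and $|u(z)|\ge t_k$, with $k\ge k_0$. By maximality, the parent of $S$ contains a set of area at least $2s_S^2$ on which $|u|\le t_{k_0-2}\le t_{k-2}$. The parent lies within distance $r=2\sqrt2\,s_S$ of $z$, and $r^2/4=2s_S^2$. Lemma~\ref{lem:growth} gives a point $z'$ with $|u(z')|\ge t_{k+1}$ and $|z'-z|\le3\Lambda s_S$. The segment $[z,z']$ lies in $B_S$.

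Now let $x\in B_{1/8}(0)\setminus X$. Start at a point $z_{k_0}\in B_\rho(x)$ with $|u(z_{k_0})|\ge t_{k_0}$, and repeat the preceding step as long as $|z_k-x|\le\frac18$. Such a point $z_k$ satisfies $|z_k|\le\frac14$, so it belongs to $E$, and $k<K$. The process therefore stops. We conclude that \emph{at most $K$ of the discs $B_S$ cover a path from $B_\rho(x)$ to the complement of $B_{1/8}(x)$.}

\step{4}{Averaging over the starting point.}
Put $\theta_S(x)=r_S/|x-a_S|$ and $\tau=\sqrt{\delta/K}$, and define
\[
 W(x)=\sum_{S\in\mathcal S:\ \theta_S(x)>\tau}\theta_S(x).
\]
By polar coordinates and \eqref{eq:area},
\[
 \int_\CC W(x)\,dx=\sum_S\int_{|x-a_S|<r_S/\tau}\frac{r_S}{|x-a_S|}\,dx=\frac{2\pi}\tau\sum_Sr_S^2\le\frac{C\delta}\tau .
\]
Remove from $B_{1/8}(0)$ the set $X$ and all points where some $\theta_S$ exceeds $\frac12$. By Step~2 and \eqref{eq:area}, at least half of the area remains. So there is a remaining point $x$ with $W(x)\le C\delta/\tau$.

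On $B_S$, the distance from $x$ ranges over the interval with endpoints $|x-a_S|(1\pm\theta_S(x))$. Its measure with respect to $dt/t$ is at most $4\theta_S(x)$. By Step~3, at most $K$ of these intervals cover $[\rho,\frac18]$. Separating those with $\theta_S(x)\le\tau$ from the others, we get
\[
 \log\frac1{8\rho}\le4K\tau+4W(x)\le C\sqrt{K\delta}.
\]
The left side is at least $c\log(1/\delta)$. Thus $K\ge c\,\kappa(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}\,b)]
Let $\Phi$ be a shallow network with $N$ neurons and $\|f-\Phi\|_0\le\delta$. Since $\sigma\not\equiv0$, we have $a+b\ge1$, and the chain rule gives $\del_j^a\delbar_j^b\Phi\equiv0$. We may therefore use $u$, $E$ and $k_0$ from the preceding proof. Let $z_*$ be a point at which the maximum in \eqref{eq:large} is attained. By polar coordinates,
\[
 \int_0^\pi\lambda\bigl(\{t\in\R:\tfrac18\le|t|\le\tfrac14,\ z_*+te^{i\vartheta}\in E\}\bigr)\,d\vartheta\le8\lambda(E).
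\]
For small $\delta$, the integrand is at most $\frac1{16}$ for some $\vartheta$. The function
\[
 p(t)=u\bigl(z_*+\tfrac14te^{i\vartheta}\bigr)\big/t_{k_0-2}
\]
then satisfies $|p|\le1$ on subsets of $[-1,0]$ and of $[0,1]$ of measure at least $\frac14$ each.

Up to a constant factor, $p$ is the restriction of $\Phi$ to a real line. By \eqref{eq:E}, it is an exponential polynomial of order at most $n=1+N\sum_k(1+\deg p_k)$. Lemma~\ref{lem:turan} and \eqref{eq:large} yield
\[
 \exp\exp(c\,\kappa(\delta))\le t_{k_0-2}\exp(Cn^3).
\]
This implies $N\ge\exp(c'\kappa(\delta))$ for some $c'>0$ and all small $\delta$.
\end{proof}

\subsection{The upper bound for deep networks}

For a measurable set $A\subset\CC$, let $\dens A$ be the supremum of $\lambda(A\cap S)/\lambda(S)$ over all axis-parallel squares $S$ of side $2\pi$. This quantity is invariant under translation.

\begin{lemma}\label{lem:dens}
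There is $R\ge2$ such that every measurable $A\subset\{\Re w\ge-1\}$ satisfies
\[
 \dens\{w:\Re w>R,\ e^w\in A\}\le\tfrac34\dens A .
\]
\end{lemma}

\begin{proof}
It suffices to test squares $S$ whose left edge has real part $x\ge R$. Up to a null set, the exponential maps $S$ bijectively onto the annulus $\Omega=\{e^x\le|\zeta|\le e^{x+2\pi}\}$. The area of $\{w\in S:e^w\in A\}$ is thus $\int_{A\cap\Omega}|\zeta|^{-2}d\zeta$.

Consider the squares of a grid of side $2\pi$ that meet $A\cap\Omega$. On each of them, $|\zeta|^{-2}$ varies by a factor $1+o(1)$ as $x\to\infty$. Their union lies in
\[
 \{e^x-9\le|\zeta|\le e^{x+2\pi}+9,\ \Re\zeta\ge-10\},
\]
where $|\zeta|^{-2}$ has integral $2\pi^2+o(1)$. The area in question is therefore at most $(2\pi^2+o(1))\dens A$, uniformly in $A$. Since $\lambda(S)=4\pi^2$, any large $R$ works.
\end{proof}

Fix this $R$, and put
\[
 q=R+1,\qquad F(w)=e^w-e^q+q .
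\]
Then $F(q)=q$. The map $F$ sends $\{\Re w\le R\}$ into a disc of radius $e^R$ that is contained in $\{\Re w\le-1\}$. On the latter half-plane, it is a contraction with constant $1/e$, and so it has a real fixed point $p\le-1$. Writing $F^k$ for the $k$-th iterate, define
\[
 s_{k,\eta}(v)=\frac{p+q-2F^{2k}\bigl(q+e^{Mv+\eta}\bigr)}{q-p},\qquad M=(2q+10)\,k\,2^k .
\]
The bias $\eta$ will be random. This lets us feed the output of one such block into the next without estimating derivatives.

\begin{lemma}\label{lem:sign}
Let $k$ be sufficiently large, and let $\eta$ be uniformly distributed on $[0,2\pi]+i[0,2\pi]$. For every $v\in\CC$ with $|\Re v|\ge2^{-k}$, we have $|s_{k,\eta}(v)-\sgn\Re v|\le2^{-k}$ with probability at least $1-(3/4)^k$.
\end{lemma}

\begin{proof}
Put $w=q+e^{Mv+\eta}$. If $\Re v\le-2^{-k}$, then $|w-q|\le e^{-(2q+3)k}$. Since $|F'|\le e^{q+1}$ on $B_1(q)$, it follows that $|F^{2k}(w)-q|\le e^{-k}$. As $q-p\ge2$, the claim holds for every $\eta$.

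Let $\Re v\ge2^{-k}$. Define $A_0=\{\Re\zeta>R\}$ and $A_{i+1}=\{\zeta\in A_0:F(\zeta)\in A_i\}$. Lemma~\ref{lem:dens}, applied to $A_i+e^q-q$, gives $\dens A_k\le(3/4)^k$. The point $Mv+\eta$ is uniformly distributed on a square of side $2\pi$ in $A_0$. Applying the lemma to $A_k-q$, we see that $w\in A_k$ has probability at most $(3/4)^k$. If $w\notin A_k$, then $\Re F^i(w)\le R$ for some $i\le k$. Hence $|F^{2k}(w)-p|\le2e^Re^{-(k-1)}$, which is at most $2^{-k}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $J$ be large and $k=4J$.

\step{1}{Computing $\Re z$ by bisection.}
Take independent copies $\eta_1,\dots,\eta_J$ of $\eta$. For $z\in Q$, set $x_0=x_0^*=0$ and
\[
 x_i=x_{i-1}+2^{-i-1}s_{k,\eta_i}(z-x_{i-1}),\qquad x_i^*=x_{i-1}^*+2^{-i-1}\sgn(\Re z-x_{i-1}^*).
\]
Then $|\Re z-x_i^*|\le2^{-i-1}$, and $x_i^*\in2^{-J}\Z$ for $i<J$.

Fix $z$ with $\dist(\Re z,2^{-J}\Z)\ge2^{1-k}$. This excludes a subset of $Q$ of area at most $C2^{J-k}$. Suppose that the first $i-1$ computed signs are within $2^{-k}$ of the exact ones. Then $|x_{i-1}-x_{i-1}^*|\le2^{-k}$. So $\Re(z-x_{i-1})$ has modulus at least $2^{-k}$ and the same sign as $\Re z-x^*_{i-1}$. Since $\eta_i$ is independent of $x_{i-1}$, Lemma~\ref{lem:sign} shows that the next sign is inaccurate with conditional probability at most $(3/4)^k$. Therefore
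\[
 \mathbb E\int_Q\min\{1,|x_J(z)-\Re z|\}\,dz\le C2^{J-k}+J(3/4)^k+2^{-J-1}+2^{-k}\le C2^{-J}.
\]
Fix biases for which the integral itself obeys this bound.

\step{2}{Computing $f$.}
Write $f(z)=P(z,\Re z)$ with a holomorphic polynomial $P$ in $2d$ variables, and put $G(z)=P(z,x_J(z_1),\dots,x_J(z_d))$. As $P$ is Lipschitz on bounded sets,
\[
 \min\{1,|f(z)-G(z)|\}\le C\sum_{j=1}^d\min\{1,|x_J(z_j)-\Re z_j|\}\qquad(z\in Q^d).
\]
Hence $\|f-G\|_0\le\delta/2$ for some $J\le C\log(1/\delta)$.

The arguments of $P$ are computed by $J(2k+1)=O(J^2)$ layers with three neurons per coordinate. Two of these apply the identity, to store $z_j$ and the current $x_i$, and the third applies $\exp$. All values that occur for $z\in Q^d$ lie in a compact set. We can thus replace each identity by $(e^{hw}-1)/h$ with small $h$, and $P$ by a shallow $\exp$ network whose size depends only on $P$ (Lemma~\ref{lem:net}). This changes the output by an arbitrarily small amount, uniformly on $Q^d$.

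\step{3}{Changing the activation function.}
We may assume that the pairs $(\alpha_k,\beta_k)$ in \eqref{eq:E} are distinct and that all $p_k\ne0$. One of the pairs, say $(\alpha,\beta)$, is nonzero. The span of the translates of $\sigma$ is finite-dimensional, and hence closed under differentiation. Suitable powers of $\del-\alpha_k$ or $\delbar-\beta_k$ remove the other terms without annihilating the chosen one. Powers of $\del-\alpha$ and $\delbar-\beta$ then reduce its polynomial factor to a nonzero constant. So $e^{\alpha z+\beta\bar z}$ is a finite linear combination of translates of $\sigma$.

If $\beta=0$, each $\exp$ neuron can be replaced by a fixed number of $\sigma$ neurons. If $\alpha=0$, the same holds for $w\mapsto e^{\bar w}$. In that case one layer approximates $\bar w=\lim_{h\downarrow0}(e^{h\bar w}-1)/h$, and two layers approximate $\exp$, locally uniformly. Width and depth increase by constant factors only.
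\end{proof}

\appendix
\section{Postponed proofs}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:growth}}

The lemma is a form of propagation of smallness \cite{Ve,LP}. We derive it from the Remez inequality: if $p$ is a polynomial of degree at most $n$ and $Y\subset[-1,1]$ has positive measure, then $\sup_{[-1,1]}|p|\le(8/\lambda(Y))^n\sup_Y|p|$. See \cite[Section 5.1]{BEbook}; complex coefficients are handled by considering $\Re(\omega p)$ with $|\omega|=1$.

\begin{proof}
By (V2), the polyharmonic functions of order $m$ on $B_1(0)$ form a Fr\'echet space both for locally uniform convergence and for $C^\infty$ convergence. The open mapping theorem gives $C_m$ such that every first directional derivative of such a function $v$ at $0$, in a unit direction, is bounded by $C_m\sup_{B_1(0)}|v|$. Derivatives of $v$ are again polyharmonic of order $m$. Applying the estimate $n$ times on discs of radius $\rho/n$ therefore bounds the $n$-th directional derivatives of $u$ at $\zeta$ by $(C_mn/\rho)^n\sup_{B_\rho(\zeta)}|u|$. Choose $\Lambda\ge2$ with $eC_m/(\Lambda-1)\le128^{-2}$.

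By scaling, assume $z=0$ and $r=1$. Put $A=t_{k-2}$ and $M=t_{k+1}$, and suppose that $|u|<M$ on $B_\Lambda(0)$. Then $|u|\le A$ on a subset of $B_1(0)$ of area at least $\frac14$. By polar coordinates, there is $\vartheta$ such that $v(t)=u(te^{i\vartheta})$ satisfies $|v|\le A$ on a set $Y\subset[-1,1]$ of measure at least $\frac1{16}$.

Let $p$ be the Taylor polynomial of $v$ at $0$ of degree $n-1$. On $[-1,1]$,
\[
 |v-p|\le\frac1{n!}\Bigl(\frac{C_mn}{\Lambda-1}\Bigr)^nM\le128^{-2n}M .
\]
The Remez inequality gives $|u(0)|=|p(0)|\le128^nA+128^{-n}M$. Taking the least $n\in\N$ with $128^n\ge\sqrt{M/A}$, we obtain $t_k^2\le129^2\,t_{k-2}t_{k+1}$. Since $2-\frac49-\frac32=\frac1{18}$, this says $(3/2)^k\le36\log129$, which is false for $k\ge13$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:turan}}

Nazarov's inequality \cite{Na} provides an absolute constant $A\ge1$ with the following property. If $p(t)=\sum_{k=1}^nc_ke^{\mu_kt}$ with $c_k,\mu_k\in\CC$, and $Y$ is a subset of positive measure of a bounded interval $T$, then
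\begin{equation}\label{eq:naz}
 \sup_T|p|\le e^{\lambda(T)\max_k|\Re\mu_k|}\Bigl(\frac{A\,\lambda(T)}{\lambda(Y)}\Bigr)^{n-1}\sup_Y|p| .
\end{equation}
We remove the exponents with large real part one at a time.

\begin{proof}
An exponential polynomial of order at most $n$ is a uniform limit on $[-1,1]$ of sums of $n$ pure exponentials, as one sees from difference quotients in the exponents. It is therefore enough to treat such sums. Put
\[
 \gamma=\frac1{16n},\qquad B=e^2(2A/\gamma)^n,\qquad H_\nu=e^{2/\gamma}(5B)^\nu .
\]
We prove the following by induction on $\nu\in\{0,\dots,n\}$:
\begin{quote}
If $p$ is a sum of at most $\nu$ exponentials, $x\in[-1,1]$, and $Y=\{t\in[-1,1]:|p(t)|\le1\}$ has measure at least $4\nu\gamma$ on each side of $x$, then $|p(x)|\le H_\nu$.
\end{quote}
The case $\nu=n$, $x=0$ gives the lemma, since $H_n\le\exp(Cn^3)$. The case $\nu=0$ is trivial.

Let $\nu\ge1$, and let $\mu$ be an exponent of $p$ with $|\Re\mu|$ maximal. If $|\Re\mu|\le1/\gamma$, then \eqref{eq:naz} on $[-1,1]$ gives the claim. Otherwise we may assume, after a reflection, that $h:=1/\Re\mu\in(0,\gamma)$.

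Call an interval $T_i=[x+ih,x+(i+1)h)$, $i\in\Z$, \emph{good} if $T_i\subset[-1,1]$ and $\lambda(Y\cap T_i)\ge\gamma h$. Let $G$ be the union of the good intervals. On each side of $x$, the set $Y\setminus G$ has measure at most $2\gamma+h\le3\gamma$. So $G$ has measure at least $(4\nu-3)\gamma>0$ on each side of $x$.

If $T_i$ is good, then \eqref{eq:naz} gives $|p|\le B$ on $T_i\cup T_{i+1}$. The function
\[
 \tilde p(t)=p(t)-e^{-\mu h}p(t+h)
\]
is a sum of at most $\nu-1$ exponentials. Since $|e^{-\mu h}|=1/e$, it satisfies $|\tilde p|\le2B$ on $G$.

Let $i\ge0$ be minimal such that $T_i$ is good. No part of $G$ lies in $[x,x+ih)$, so $G$ has measure at least $4(\nu-1)\gamma$ on each side of each point $x+kh$ with $0\le k<i$. The induction hypothesis, applied to $\tilde p/(2B)$, gives $|\tilde p(x+kh)|\le2BH_{\nu-1}$ for these $k$. Finally,
\[
 p(x)=\sum_{k=0}^{i-1}e^{-\mu kh}\,\tilde p(x+kh)+e^{-\mu ih}p(x+ih),
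\]
where $i$ is the index just chosen. Hence $|p(x)|\le4BH_{\nu-1}+B\le H_\nu$.
\end{proof}

\end{document}
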